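# Compiling Rational Equations and Thresholds into $\mathcal{EL}_\bot$ Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reasoner for the description logic $\mathcal{EL}_\bot$ can handle numerical constraints by taking turns with a constraint solver. We ask when the solver can be replaced by a small ontology without numbers. We settle this for concrete domains built from linear equations and thresholds $x>q$ over the rationals, with constants in binary and without role paths.

If every equation has at most two variables, a role-free ontology computable in polynomial time captures all implications between given constraints. For convex domains such as $\mathcal D_{\mathbb Q,\mathit{diff}}$, it replaces the solver in every ontology over these constraints. In contrast, any one equation predicate with three or more variables yields $O(n^2)$ constraints that require size $2^{n^{1/3-o(1)}}$, even if roles are allowed.

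For $\mathcal D_{\mathbb Q,\mathit{diff}}$, the equations need not be known in advance, only their features and bit length. Leaving the thresholds open as well costs size exponential in the bit length.

## 1 Introduction

The description logic (DL) $\mathcal{EL}_\bot$ owes its use in large ontologies to polynomial-time reasoning and fast reasoners such as ELK. Concrete domains (CDs) add numerical features to it. For example, the axioms

$$\mathsf{Patient}\sqsubseteq[\mathsf{tempF}=1.8\,\mathsf{tempC}+32],\qquad \mathsf{Patient}\sqcap[\mathsf{tempC}>38]\sqsubseteq\mathsf{Febrile}$$

imply that a patient with $[\mathsf{tempF}=102]$ is febrile. Reasoning stays tractable if the CD is p-admissible [2]. Two such CDs over the rationals are $\mathcal D_{\mathbb Q,\mathit{diff}}$ [2], which has offsets and thresholds, and $\mathcal D_{\mathbb Q,\mathit{lin}}$ [3], which has linear equations.

Alrabbaa, Baader, Borgwardt, Koopmann and Kovtunova [1] develop reasoning and proof generation for both. Adapting a construction of Lutz [13], they note that the CD can be eliminated: replace each constraint by a concept name, and add the ontology $\mathcal O_{\mathcal D}$ of all valid implications between these constraints. As $\mathcal O_{\mathcal D}$ can be exponentially large, their algorithm alternates between ELK and a solver, and adds implications on demand. The result answers one classification task. A new axiom or query may need further solver calls, even if it contains no new constraint.

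We ask whether this alternation is necessary. *Can auxiliary symbols compress $\mathcal O_{\mathcal D}$ to polynomial size?* If so, the numerical reasoning could be compiled once and then imported like any other ontology.

The answer separates the two CDs. It is positive for $\mathcal D_{\mathbb Q,\mathit{diff}}$ and negative for $\mathcal D_{\mathbb Q,\mathit{lin}}$. For any selection of their predicates, it is positive exactly if no equation has three or more variables. The main construction handles thresholds together with two-variable equations of arbitrary slope. It combines residues modulo small primes with interval approximations at polynomially many scales. For $\mathcal D_{\mathbb Q,\mathit{diff}}$, we also show that the compiled ontology can be independent of the equations used, but not of the thresholds as well.

Earlier work on numerical extensions of $\mathcal{EL}$ [2, 3, 12, 15] concerns tractability, which does not distinguish these cases. The closest work is on propositional encodings. Strichman, Seshia and Bryant [18] encode difference constraints by transitivity clauses, of which there can be exponentially many. Bessiere et al. [6] showed that a propagator has a small clausal decomposition iff it has small monotone circuits, and such circuits also give lower bounds for query rewriting [11]. For a single inequality over Boolean variables with binary weights, small monotone circuits and encodings are known [4, 5].

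Our three-variable lower bound follows the route from matchings to linear equations taken by Feder and Vardi [8] (see also [10]). Its combinatorial core is a theorem of Cavalar et al. [7], which we use without change. The two upper bounds and the lower bound for thresholds are, to our knowledge, new. Omitted proofs are in the appendix.

## 2 Description Logics with Concrete Domains

### 2.1 Description Logics

$\mathcal{EL}_\bot$ concepts are built from $\top$, $\bot$ and concept names using $C\sqcap D$ and $\exists r.C$. The DL $\mathcal{ALC}$ adds negation. An ontology is a finite set of inclusions $C\sqsubseteq D$, with the usual semantics, and $\mathsf{sub}(\mathcal T)$ is the set of subconcepts of an ontology $\mathcal T$. If $\mathcal T\models C\sqsubseteq D$, then $D$ *subsumes* $C$.

### 2.2 Concrete Domains

Our constraints are $\bot$, $\top(x)$, *thresholds* $x>q$, and linear *equations*, all over $\mathbb Q$ and with constants in binary. Besides $\bot$ and $\top(x)$, the CD $\mathcal D_{\mathbb Q,\mathit{diff}}$ has the thresholds and the equations $x=q$ and $x+q=y$. The CD $\mathcal D_{\mathbb Q,\mathit{lin}}$ has all equations and no thresholds. When counting the variables of an equation, we ignore those with coefficient zero.

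A CD is *convex* if every conjunction of constraints that implies a finite disjunction of constraints implies one of the disjuncts. Both CDs above are convex [2, 3].

In $\mathcal{EL}_\bot[\mathcal D]$, variables are *features*, that is, partial functions from domain elements to $\mathbb Q$. The concept $[\alpha]$ contains the elements at which all variables of $\alpha$ are defined and satisfy $\alpha$. As in [1], there are no role paths.

For a finite set $\Gamma$ of constraints, we write $\Gamma\vdash\beta$ if every partial assignment satisfying $\Gamma$ satisfies $\beta$. Equivalently, either $\Gamma$ is unsatisfiable, or $\bigwedge\Gamma\to\beta$ is valid and all variables of $\beta$ occur in $\Gamma$.

### 2.3 Encodings

**Definition 1.** Let $\mathcal C$ be a finite set of constraints other than $\bot$. An *encoding* of $\mathcal C$ consists of an $\mathcal{EL}_\bot$ ontology $\mathcal T$ and an $\mathcal{EL}_\bot$ concept $\tau(\alpha)$ for each $\alpha\in\mathcal C$ such that

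$$\mathcal T\models\tau(\Gamma)\sqsubseteq\tau(\beta)\iff\Gamma\vdash\beta\qquad\text{for all }\Gamma\subseteq\mathcal C,\ \beta\in\mathcal C\cup\{\bot\}.$$

Here $\tau(\Gamma)$ is the conjunction of the $\tau(\alpha)$ with $\alpha\in\Gamma$, and $\tau(\bot)=\bot$. The *size* of the encoding is the total length of $\mathcal T$ and all $\tau(\alpha)$. It is *flat* if it uses no roles.

Apart from the treatment of undefined features, $\mathcal O_{\mathcal D}$ is a flat encoding of exponential size. Any flat encoding can take its place. We extend $\tau$ to concepts and ontologies by replacing $[\alpha]$ with $\tau(\alpha)$.

**Lemma 1.** *Let $(\mathcal T,\tau)$ be a flat encoding of a set $\mathcal C$ of constraints of a convex CD $\mathcal D$. Let $\mathcal O$, $C$, $D$ be an $\mathcal{EL}_\bot[\mathcal D]$ ontology and concepts that use only constraints from $\mathcal C$ and no concept name of the encoding. Then $\mathcal O\models C\sqsubseteq D$ iff $\tau(\mathcal O)\cup\mathcal T\models\tau(C)\sqsubseteq\tau(D)$.*

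## 3 Encoding $\mathcal D_{\mathbb Q,\mathit{diff}}$

Giving a name to every derivable constraint does not work. The $2n$ equations $x_i+0=x_{i+1}$ and $x_i+2^i=x_{i+1}$, for $0\le i<n$, already yield $2^n$ different offsets between $x_0$ and $x_n$.

### 3.1 Equations as Concepts

Instead, we spell out each difference $y-x$ in binary, with one concept name for each position and bit value. Horn axioms can evaluate any Boolean circuit in this standard dual-rail representation, and so they can add differences. If two different offsets are derived for the same pair, the constraints are unsatisfiable and we may conclude $\bot$.

This treats all equations of a given length at once. A rational has *$b$ bits* if its numerator and denominator have absolute value less than $2^b$.

**Theorem 1.** *Let $V$ be a finite set of features and $\Theta$ a set of thresholds over $V$ with $b$-bit constants. Let $\mathcal C$ consist of $\Theta$ and all constraints $\top(x)$, $x=q$ and $x+q=y$ over $V$ with $b$-bit constants. Then $\mathcal C$ has a flat encoding in which $\mathcal T$, and each individual $\tau(\alpha)$, can be computed in time polynomial in $|V|+b+|\Theta|$.*

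Thus a new measurement such as $[\mathsf{hr}=90]$ needs no recompilation, as long as it fits the chosen features and bit length.

### 3.2 Thresholds Must Be Known in Advance

One might hope to remove the dependence on $\Theta$ by translating thresholds into concepts with existential restrictions. This fails already for two features.

**Theorem 2.** *Let $M\ge1$, and let $\mathcal C$ consist of the constraints $x>q$, $y>p$ and $x+d=y$ for all integers $-M\le q\le M$, $0\le p\le M$ and $1\le d\le M$. In every encoding $(\mathcal T,\tau)$ of $\mathcal C$, flat or not, some $\tau(y>p)$ has at least $M-|\mathsf{sub}(\mathcal T)|$ top-level conjuncts.*

With $M=2^b-1$, either $\mathcal T$ or the translation of a single threshold has size $\Omega(2^b)$.

## 4 Encoding Linear Equations

### 4.1 Two Variables

The previous construction breaks down once slopes are allowed. The equations $y=2x$ and $y=3x$ are jointly satisfiable, and a mixture of their bits may spell an equation that does not follow. We use two other devices.

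Equations are combined modulo small primes, where there are only polynomially many of them. A derivation over $\mathbb Q$ survives modulo most primes, and its conclusion can be recovered from the residues.

Residues do not reflect order, so thresholds are moved along paths of equations in another way. Given $x>q$, we distinguish polynomially many cases according to the magnitude of $x-q$. In each case, every variable on the path lies in a short run of grid cells. The cells have long indices, but within one run an index is determined by its residue modulo a small number. Under an assumption on this residue, dual-rail evaluation applies again.

**Theorem 3.** *Let $\mathcal C$ be a finite set of constraints $\top(x)$, thresholds, and equations with at most two variables. A flat encoding of $\mathcal C$ can be computed in polynomial time.*

The theorem does not need convexity, but Lemma 1 does.

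**Example 1.** The CD with $x=q$, $x>q$ and $y=ax+b$ for $a>0$ covers the axioms in the introduction, and it is convex. Indeed, the solutions of a satisfiable system are described by independent parameters, each ranging over $\mathbb Q$ or an open ray $(t,\infty)$. Every variable is constant or an increasing affine function of one parameter. Hence any finitely many thresholds that are not implied all fail on some nonempty open box of parameters. Finitely many equations that are not implied cannot cover this box. So Theorem 3 and Lemma 1 eliminate this CD in polynomial time. ∎

### 4.2 Three Variables

Consider the equations $x_i=y_j$ for the edges of a bipartite graph. They imply $\sum_ix_i=\sum_jy_j$ if the graph has a perfect matching, but not if it has a component of odd size. Any equation with three variables can build these sums. On the other hand, a fixed $\mathcal{EL}_\bot$ ontology acts on conjunctions of concept names like a monotone circuit of polynomial size.

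The resulting bound holds even for rewritings that may depend on the whole ontology and need only preserve consequences between concept names.

**Theorem 4.** *Fix an equation predicate $P$ with at least three nonzero coefficients. For every $n$ there are a set $\mathcal C_n$ of $O(n^2)$ constraints using only $P$, and an ontology $\mathcal O_n$ of $O(n^2)$ inclusions between these constraints and concept names, such that the following have size at least $2^{n^{1/3-o(1)}}$:*

1. *every $\mathcal{EL}_\bot$ ontology that agrees with $\mathcal O_n$ on all inclusions $A_1\sqcap\dots\sqcap A_k\sqsubseteq B$ over the concept names of $\mathcal O_n$;*
2. *every encoding of $\mathcal C_n$, flat or not.*

Theorems 3 and 4 together answer our question.

**Corollary 1.** *Let $\mathcal D$ have any selection of the predicates of $\mathcal D_{\mathbb Q,\mathit{diff}}$ and $\mathcal D_{\mathbb Q,\mathit{lin}}$. The finite sets of constraints of $\mathcal D$ have encodings of polynomial size iff no predicate of $\mathcal D$ is an equation with three or more variables. In that case, flat encodings can be computed in polynomial time.*

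## 5 Encodings in $\mathcal{ALC}$

With negation the obstacle disappears, by the usual argument for eager SMT encodings (cf. [17]). Let $\mathcal C$ be a finite set of equations, thresholds and constraints $\top(x)$. Call $\Gamma\subseteq\mathcal C$ *realizable* if some partial assignment satisfies exactly these members of $\mathcal C$.

Linear systems have solutions of polynomial length [16], so realizability is in NP. The Cook–Levin construction therefore gives, in polynomial time, a propositional formula $F$ over names $A_\alpha$ and auxiliary names whose models project exactly to the realizable sets. Replace each $[\alpha]$ in an $\mathcal{ALC}$ ontology by $A_\alpha$ and add $\top\sqsubseteq F$. Models can then be translated in both directions, one element at a time. So an unmodified $\mathcal{ALC}$ reasoner suffices in principle, even for the non-convex union of the two CDs.

## 6 Conclusion

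For rational equations and thresholds, the implications between constraints fit into a polynomial-size $\mathcal{EL}_\bot$ ontology exactly when the equations have at most two variables. The solver calls of [1] can thus be compiled away for $\mathcal D_{\mathbb Q,\mathit{diff}}$. For $\mathcal D_{\mathbb Q,\mathit{lin}}$, no small imported $\mathcal{EL}_\bot$ ontology can replace them, although both logics are tractable.

Our constructions have not been implemented. Their polynomials are large, and proofs about bits and residues would make poor explanations, so the integrated proofs of [1] remain the better choice for users. We leave open whether Theorem 3 extends to arbitrary inequalities with two variables.

## A Omitted Proofs in Sections 2 and 3

### A.1 Proof of Lemma 1

In both directions, we modify a model so that $[\alpha]$ and $\tau(\alpha)$ have the same extension for every $\alpha\in\mathcal C$.

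Take a model of $\mathcal O$, and let $\Gamma_e$ be the set of constraints in $\mathcal C$ satisfied by the element $e$. This set is satisfiable and contains all its $\vdash$-consequences in $\mathcal C$. Put $e$ into exactly those names $A$ of the encoding for which $\mathcal T\models\tau(\Gamma_e)\sqsubseteq A$. Since $\mathcal T$ is a propositional Horn theory, this is the least model of $\mathcal T$ and $\tau(\Gamma_e)$. Hence $e$ satisfies $\mathcal T$, and it satisfies $\tau(\beta)$ iff $\beta\in\Gamma_e$.

Conversely, take a model of $\tau(\mathcal O)\cup\mathcal T$, and let $\Gamma_e$ contain the $\alpha$ for which $e$ satisfies $\tau(\alpha)$. By Definition 1, this set is again satisfiable and contains its consequences. By convexity, some solution of $\Gamma_e$ violates every constraint in $\mathcal C\setminus\Gamma_e$ whose variables all occur in $\Gamma_e$. Give $e$ these values on the variables of $\Gamma_e$, and leave its other features undefined. ∎

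### A.2 A Scheme for Building Encodings

It suffices to find a role-free $\mathcal T$ and role-free concepts $\tau_0(\alpha)$, with $\tau_0(\bot)=\bot$, such that

$$\mathcal T\models\tau_0(\Gamma)\sqsubseteq\tau_0(\beta)\iff\textstyle\bigwedge\Gamma\to\beta\text{ is valid}.\tag{1}$$

We then obtain $\tau(\alpha)$ by conjoining $\tau_0(\alpha)$ with a name $\mathsf{Def}_x$, not occurring in $\mathcal T$, for each variable $x$ of $\alpha$. We always put $\tau_0(\top(x))=\top$.

A counterexample to an implication is a solution of a system of linear equations and (possibly strict) inequalities. By [16, Ch. 10], there is a bound $B$, polynomial in the number of variables and the maximal length of a constraint, such that every invalid implication has a *small* counterexample. This means a total assignment whose least common denominator $d$ satisfies $d<2^B$ and $|dx|<2^B$ for all variables $x$.

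Each concept name will have the form $\langle\varphi\rangle$, where $\varphi$ is a statement about small assignments. An axiom is *sound* if it is true for every small assignment under this reading. We use only sound axioms, and $\tau_0(\alpha)$ will always express $\alpha$. A small counterexample then gives a one-element countermodel, which proves "$\Rightarrow$" in (1). For "$\Leftarrow$", we call a name *derived* if it subsumes $\tau_0(\Gamma)$.

**Lemma 2.** *Let $\varphi$ be a statement, $w$ a map from small assignments to $\{0,1\}^L$, and $G$ a Boolean circuit with $L$ inputs. There are $O(|G|)$ sound axioms with the following property. For every $u\in\{0,1\}^L$ and gate $g$, the names $\langle\varphi\Rightarrow w_k=u_k\rangle$, for all positions $k$, together entail $\langle\varphi\Rightarrow g(w)=c\rangle$, where $c=g(u)$.*

*Proof.* Introduce the names $\langle\varphi\Rightarrow g(w)=c\rangle$ for every gate $g$ and $c\in\{0,1\}$. Add one axiom for each row of each gate's truth table, and use induction on the gates. ∎

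Circuits for polynomial-time algorithms can be built in polynomial time, so Lemma 2 applies to all such algorithms.

### A.3 Proof of Theorem 1

Add a variable $o$ whose value is always $0$, and read $x=q$ as $o+q=x$. For $x,y\in V\cup\{o\}$, let $w^{xy}$ be the $L$-bit code of the reduced fraction $y-x$. The polynomial $L$ is large enough for all differences in small assignments and all signed sums of at most $|V|+1$ constants with $b$ bits.

Let $D(x,y,q)$ be the conjunction of the $L$ names $\langle w^{xy}_k=c\rangle$ that spell $q$. Put $\tau_0(x+q=y)=D(x,y,q)$, and $\tau_0(\theta)=\langle\theta\rangle$ for $\theta\in\Theta$. The ontology $\mathcal T$ contains the following sound axioms.

1. $\top\sqsubseteq D(x,x,0)$ and $\langle w_k^{xy}=0\rangle\sqcap\langle w_k^{xy}=1\rangle\sqsubseteq\bot$.
2. By Lemma 2, axioms that compute $w^{yx}$ from $w^{xy}$ by negation, and $w^{xz}$ from $w^{xy}$ and $w^{yz}$ by addition.
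3. For $x>q$ in $\Theta$, axioms that compare $w^{ox}$ with $q$ and derive $\langle x>q\rangle$ or $\langle x\le q\rangle$, together with $\langle x>q\rangle\sqcap\langle x\le q\rangle\sqsubseteq\bot$.
4. For $x>q$ and $y>p$ in $\Theta$, axioms that test $w^{xy}$ to derive $\langle y-x\ge p-q\rangle$, together with $\langle x>q\rangle\sqcap\langle y-x\ge p-q\rangle\sqsubseteq\langle y>p\rangle$.

View the equations of $\Gamma$ as a graph with signed edge weights. For every walk from $x$ to $y$ of length at most $|V|+1$ and weight $q$, items 1 and 2 derive $D(x,y,q)$. If some cycle has nonzero weight, we obtain $\bot$.

Otherwise, the solutions of the equations fix the component of $o$ and shift the other components independently. Then $\Gamma$ is unsatisfiable only if one of its thresholds fails in the component of $o$, which item 3 detects. If $\Gamma$ is satisfiable, every implied equation is given by a path. An implied threshold $y>p$ either holds for a fixed value of $y$ (item 3), or follows from one threshold of $\Gamma$ in the component of $y$ (item 4). This proves (1). ∎

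### A.4 Proof of Theorem 2

Both lower bounds use a variant of a standard property of canonical models (cf. [14]). Satisfiability and subsumption are meant with respect to $\mathcal T$.

**Lemma 3.** *Let $Y$ be a finite set of satisfiable concepts with $\top\in Y$. Suppose that $Y$ contains*

- *(a) every member of $\mathsf{sub}(\mathcal T)$ that subsumes a member of $Y$, and*
- *(b) every $E\sqcap F\in\mathsf{sub}(\mathcal T)$ with $E,F\in Y$.*

*If a concept name or existential restriction $K$ subsumes the conjunction of $Y$, then it subsumes a single member of $Y$.*

*Proof.* Every satisfiable concept $E$ has a model of $\mathcal T$ with an element $e_E$ that satisfies exactly the subsumers of $E$: take a direct product of countermodels. Form the disjoint union of these models over all top-level conjuncts $\exists r.E$ of members of $Y$. Add an element $\rho$ with the corresponding $r$-edges to the $e_E$. Put $\rho$ into the names that are top-level conjuncts of members of $Y$.

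Then $\rho$ satisfies all of $Y$, and each name or existential restriction that it satisfies subsumes a single member of $Y$. By (a), (b) and induction, every member of $\mathsf{sub}(\mathcal T)$ satisfied by $\rho$ lies in $Y$. By (a), $\rho$ therefore satisfies all axioms of $\mathcal T$. The other elements are unaffected, since $\rho$ has no predecessors. We have built a model of $\mathcal T$, so $\rho$ satisfies $K$, and the claim follows. ∎

Now let $s=|\mathsf{sub}(\mathcal T)|$ and $\Gamma_{p,d}=\{x>p-d,\ x+d=y\}$. Let $X_{p,d}$ be the set of subsumers of $\tau(\Gamma_{p,d})$ in $\mathsf{sub}(\mathcal T)$. Since $\tau(x>q-1)$ subsumes $\tau(x>q)$, we have $X_{p-1,d}\subseteq X_{p,d}$. For each $d$, this inclusion is strict for at most $s$ values $p\in\{1,\dots,M\}$. By averaging, there is a $p$ such that $X_{p-1,d}=X_{p,d}$ for at least $M-s$ values of $d$.

Consider such a $d$. We have $\Gamma_{p,d}\vdash y>p$ and $\Gamma_{p-1,d}\nvdash y>p$. So some top-level conjunct $K_d$ of $\tau(y>p)$ subsumes $\tau(\Gamma_{p,d})$ but not $\tau(\Gamma_{p-1,d})$. It is neither $\top$ nor $\bot$. Apply Lemma 3 to

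$$Y=\{\top,\ \tau(x+d=y),\ \tau(x>p-d)\}\cup X_{p,d}.$$

Every member of $Y$ except $\tau(x>p-d)$ subsumes $\tau(\Gamma_{p-1,d})$. Hence $K_d$ subsumes $\tau(x>p-d)$. By its choice, it does not subsume $\tau(x>p-d-1)$, whereas $K_{d'}$ does for every such $d'>d$. So the $K_d$ are pairwise distinct. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 3

We use the scheme of A.2 with $\tau_0(\alpha)=\langle\alpha\rangle$. Scale the equations of $\mathcal C$ to have integer coefficients, and let $N$ be the length of $\mathcal C$. There are at most $N$ variables. All polynomials below are polynomials in $N$.

**What has to be derived.** Let $\Gamma\subseteq\mathcal C$, and let $\Gamma_=$ be its set of equations. Those with two variables form a graph on the variables. Each edge, in either direction, is an affine bijection of $\mathbb Q$. The *map* of a path is the composition of these bijections, and the empty path has the identity map.

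Choose a rooted spanning tree in each component. The tree edges express every variable through its root. Substitution turns each remaining equation into one that mentions at most one root. If $\Gamma_=$ is satisfiable, each root is therefore either fixed to one value or free.

A threshold in a free component confines the root to an open ray. Finitely many rays have empty intersection only if two of them do. If the intersection is nonempty and lies in another ray, then one of the given rays already lies in that ray. Moreover, the solutions of $\Gamma$ form a relatively open subset of the solutions of $\Gamma_=$. For satisfiable $\Gamma_=$, this gives three facts.

- If $\Gamma$ is unsatisfiable, then either $\Gamma_=$ forces $x=c\le q$ for some $x>q$ in $\Gamma$, or there are $x>q$ and $y>p$ in $\Gamma$ and a path from $x$ to $y$ whose map sends $(q,\infty)$ into $(-\infty,p]$.
- If $\Gamma$ is satisfiable and implies an equation, then so does $\Gamma_=$.
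- If $\Gamma$ is satisfiable and implies $y>p$, then either $\Gamma_=$ forces $y=c>p$, or there are $x>q$ in $\Gamma$ and a path from $x$ to $y$ whose map sends $(q,\infty)$ into $(p,\infty)$.

We add $\langle x>q\rangle\sqcap\langle x\le q\rangle\sqsubseteq\bot$ for every threshold in $\mathcal C$. It remains to give sound axioms with the following effects.

- **(I)** If $\Gamma_=$ is unsatisfiable, then $\bot$ is derived. Otherwise, every equation of $\mathcal C$ that $\Gamma_=$ implies is derived.
- **(II)** If $\Gamma_=$ is satisfiable and forces $x=c$, and $x>q$ is in $\mathcal C$, then the true one of $\langle x>q\rangle$ and $\langle x\le q\rangle$ is derived.
- **(III)** Let $x>q$ be in $\Gamma$, let $y>p$ be in $\mathcal C$, and let $U$ be $(p,\infty)$ or $(-\infty,p]$. If the map of a path from $x$ to $y$ sends $(q,\infty)$ into $U$, then $\langle y\in U\rangle$ is derived.

**Axioms for (I).** Recall that $d$ is the least common denominator of a small assignment. We use a list of primes, specified below. For each prime $\ell$ in it, and each linear congruence $\kappa$ modulo $\ell$ with at most two variables, let $\langle\kappa\rangle_\ell$ be the name $\langle\ell\nmid d\Rightarrow\kappa\rangle$. Add the sound axioms

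$$\top\sqsubseteq\langle0\equiv0\rangle_\ell,\qquad\langle\alpha\rangle\sqsubseteq\langle\alpha\bmod\ell\rangle_\ell,\qquad\langle\kappa\rangle_\ell\sqcap\langle\kappa'\rangle_\ell\sqsubseteq\langle\kappa''\rangle_\ell,$$

where $\alpha$ ranges over the equations of $\mathcal C$, and $\kappa''$ over the linear combinations of $\kappa$ and $\kappa'$ with at most two variables.

If $\Gamma_=$ is unsatisfiable, let $\varepsilon$ be $0=1$. Otherwise, let $\varepsilon$ be an implied equation that belongs to $\mathcal C$ or has the form $x=c$. The spanning trees give a derivation of $\varepsilon$ from $\Gamma_=$ as follows.

1. Express each variable through its root, one tree edge at a time.
2. Substitute into the remaining equations. This yields $0=1$ or the values of the fixed roots.
3. In the satisfiable case, each variable $z$ now has an equation $E_z$ giving its value or expressing it through a free root. Substituting these into $\varepsilon$ gives $0=0$, so $\varepsilon$ is a linear combination of at most two of them.

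This derivation has $O(N)$ steps, each a linear combination of at most two equations. All its equations have at most two variables, and all its numbers have polynomial length. Modulo any prime that divides none of its denominators, it becomes a derivation by our axioms. Hence there is a polynomial $R$ such that $\langle\varepsilon\bmod\ell\rangle_\ell$ is defined and derived for all but at most $R$ primes $\ell$ of the list.

Choose a polynomial $m\ge2B+2$ such that $|d(ax+a'y-b)|<2^m$ for all small assignments and all equations $ax+a'y=b$ in $\mathcal C\cup\{0=1\}$. Our list consists of the first $(R+1)Bm$ primes, which have polynomial magnitude. Arrange them in $R+1$ *rows*, each made of $B$ *blocks* of $m$ primes. Then:

- for every $\varepsilon$ as above, $\langle\varepsilon\bmod\ell\rangle_\ell$ is derived for all primes $\ell$ of some row;
- for every small assignment, each row has a block with no prime dividing $d$, because $d<2^B$.

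For each row and each equation $\varepsilon\in\mathcal C\cup\{0=1\}$, add the axiom saying that the names $\langle\varepsilon\bmod\ell\rangle_\ell$ of this row together imply $\langle\varepsilon\rangle$. Here $\langle0=1\rangle$ stands for $\bot$. The axiom is sound, since the integer $d(ax+a'y-b)$ is then divisible by $m$ distinct primes and so is zero. This proves (I).

**Axioms for (II).** For a block $Q$, let $\psi_Q$ state that no prime of $Q$ divides $d$. Let $w$ list, in binary, the residues of $x$ modulo these primes. It is arbitrary if $\psi_Q$ fails. Add the sound axioms by which $\langle x\equiv r\rangle_\ell$ implies the names $\langle\psi_Q\Rightarrow w_k=c'\rangle$ for the bits $c'$ of $r$.

The product of the primes in $Q$ exceeds $2^{2B+1}$. A fraction whose numerator and denominator are below $2^B$ in absolute value, and whose denominator is coprime to this product, is thus determined by its residues. It can be recovered in polynomial time by Chinese remaindering and rational reconstruction [9, Ch. 5].

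Apply Lemma 2 to a circuit that recovers $x$ and compares it with $q$. For $\chi\in\{x>q,\ x\le q\}$, let the corresponding output imply $\langle\psi_Q\Rightarrow\chi\rangle$. For each row, let the names $\langle\psi_Q\Rightarrow\chi\rangle$ of all its blocks together imply $\langle\chi\rangle$. This is sound because some $\psi_Q$ holds in each row.

If $\Gamma_=$ is satisfiable and forces $x=c$, then $c$ is the value of $x$ in a small solution. Its residues are derived throughout some row, and every block of that row recovers $c$. This proves (II).

**Axioms for (III).** Fix a threshold $x>q$ in $\mathcal C$, and let $\varphi_j$ be the statement $2^j\le x-q<2^{j+1}$. There is a polynomial $J$ such that every small assignment with $x>q$ satisfies some $\varphi_j$ with $|j|\le J$. We carry out the following construction for each of these $j$.

The *cell* of scale $h\in\mathbb Z$ and index $n\in\mathbb Z$ is the interval $[n2^h,(n+1)2^h)$. We use scales $|h|\le H$ and write indices with $L$ bits in two's complement. The polynomials $H$ and $L$ are large enough for the sets $W_i$ defined below, and for the cells containing values of small assignments.

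Put $K=6N$. For a residue $r$ modulo $K$, a position $k$ and a bit $c$, the *pattern* $\sigma_{r,k,c}$ of scale $h$ is the union of all cells of scale $h$ whose index $n$ satisfies

$$n\equiv r\pmod K\ \Longrightarrow\ \text{bit }k\text{ of }n\text{ is }c.$$

There are polynomially many patterns. We introduce a name $\langle\varphi_j\Rightarrow z\in\sigma\rangle$ for each pattern $\sigma$ and variable $z$.

A *window* is a nonempty union of at most $K$ consecutive cells of one scale. A window $W$ is *known for $z$* if $\langle\varphi_j\Rightarrow z\in\sigma\rangle$ is derived for all patterns $\sigma\supseteq W$ of that scale.

**Lemma 4.** *Let $U\subseteq\mathbb Q$, and let a circuit $G$ of polynomial size decide, from an index, whether the cell of scale $h$ with that index lies in $U$. Then polynomially many sound axioms derive $\langle\varphi_j\Rightarrow z\in U\rangle$ whenever some window $W\subseteq U$ of scale $h$ is known for $z$.*

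*Proof.* Let $w$ be the index of the cell of scale $h$ that contains $z$. The statement $\varphi_j\Rightarrow z\in\sigma_{r,k,c}$ is the same as $(\varphi_j\wedge w\equiv r)\Rightarrow w_k=c$. For each $r$, add the axioms of Lemma 2 for $G$ under the condition $\varphi_j\wedge w\equiv r$. Add one more sound axiom, by which the $K$ names $\langle(\varphi_j\wedge w\equiv r)\Rightarrow G(w)=1\rangle$ together imply $\langle\varphi_j\Rightarrow z\in U\rangle$.

Suppose $W\subseteq U$ is known for $z$, and fix $r$. At most one cell of $W$ has an index congruent to $r$. Let $u$ be this index, or the index of any cell of $W$ if there is none. In both cases, $W\subseteq\sigma_{r,k,u_k}$ for all $k$, and $G(u)=1$. So Lemma 2 derives the name for $r$. As $r$ was arbitrary, the last axiom applies. ∎

We now add three groups of sound axioms.

*Start.* Choose $h_0$ with $2^{h_0}\le2^j/N<2^{h_0+1}$. Let $W_0$ be the union of the cells of scale $h_0$ that meet $[q+2^j,q+2^{j+1})$. Add $\top\sqsubseteq\langle\varphi_j\Rightarrow x\in\sigma\rangle$ for every pattern $\sigma\supseteq W_0$ of scale $h_0$.

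*Step.* Consider a two-variable equation $\alpha\in\mathcal C$, read in either direction as $z'=f(z)=az+b$. Consider scales $h,h'$ with $|a|2^h<2^{h'+1}$ and a pattern $\sigma$ of scale $h'$. The image under $f$ of a cell of scale $h$ meets at most three cells of scale $h'$. So Lemma 4 applies to $z$, $h$ and $U=f^{-1}(\sigma)$. Add its axioms, together with

$$\langle\alpha\rangle\sqcap\langle\varphi_j\Rightarrow z\in f^{-1}(\sigma)\rangle\sqsubseteq\langle\varphi_j\Rightarrow z'\in\sigma\rangle.$$

*End.* For each $y>p$ in $\mathcal C$ and each $U\in\{(p,\infty),(-\infty,p]\}$, add the axioms of Lemma 4 for $y$ and $U$ at all scales. Finally, let $\langle x>q\rangle$ and the names $\langle\varphi_j\Rightarrow y\in U\rangle$, for all $|j|\le J$, together imply $\langle y\in U\rangle$.

To prove (III), let $x=z_0,\dots,z_t=y$ be the path, so that $t<N$. Let $f_i$ be the map of its $i$-th edge. Put $g_i=f_i\circ\dots\circ f_1$, with $g_0$ the identity, and let $s_i$ be the slope of $g_i$. Fix $j$, and choose $h_i$ with

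$$2^{h_i}\le|s_i|2^j/N<2^{h_i+1}.$$

For $i\ge1$, let $W_i$ be the union of the cells of scale $h_i$ that meet $f_i(W_{i-1})$. Define $\lambda_i(u)=(u-g_i(q))/(s_i2^j)$, so that $\lambda_i\circ f_i=\lambda_{i-1}$. In the coordinate $\lambda_i$, a cell of scale $h_i$ is a half-open interval whose length lies in $(\frac1{2N},\frac1N]$. By induction,

$$\lambda_i(W_i)\subseteq\Bigl(1-\frac{i+1}N,\ 2+\frac{i+1}N\Bigr)\subseteq(0,3).$$

Hence $W_i$ consists of fewer than $6N$ consecutive cells and is a window. The coefficients of $g_i$ have polynomial length, so $|h_i|$ and the lengths of the indices are polynomially bounded, independently of the path. This fixes $H$ and $L$.

The window $W_0$ is known for $x$ by the start axioms. Suppose $W_{i-1}$ is known for $z_{i-1}$, and let $\sigma\supseteq W_i$ be a pattern of scale $h_i$. Then $W_{i-1}\subseteq f_i^{-1}(\sigma)$. Also $|s_i/s_{i-1}|\,2^{h_{i-1}}\le|s_i|2^j/N<2^{h_i+1}$, so the step axioms apply. Thus $W_i$ is known for $z_i$.

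Finally, $\lambda_t$ is positive on $W_t$, which means that $W_t\subseteq g_t((q,\infty))\subseteq U$. So $\langle\varphi_j\Rightarrow y\in U\rangle$ is derived. This holds for every $j$, and (III) follows.

All groups of axioms range over polynomially many parameters, and each can be computed in polynomial time. ∎

### B.2 Proof of Theorem 4

An *odd cut* is a subgraph of $K_{n,n}$ obtained by colouring the vertices with $0$ and $1$, with an odd number of ones, and keeping exactly the monochromatic edges. We use the following result [7, Theorem 1 and Section 3.3]:

> Every monotone circuit that accepts all perfect matchings of $K_{n,n}$ and rejects all odd cuts has size at least $2^{n^{1/3-o(1)}}$.

**The constraints.** Let $P$ be $\sum_{i=1}^ka_iv_i=b$, with $a_1a_2a_3\ne0$. Take variables $o_1,\dots,o_k$, and abbreviate $P(u,v,w,o_4,\dots,o_k)$ by $S(u,v,w)$. A variable has *sort* $i\in\{1,2,3\}$ if it is used in position $i$ of $S$. For such a variable $z$, put $\hat z=a_i(z-o_i)$. Given $S(o_1,o_2,o_3)$, the constraint $S(u,v,w)$ is equivalent to $\hat u+\hat v+\hat w=0$.

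Take further variables $x_i,y_i,u_i,v_i$ for $1\le i\le n$, and $s_m,t_m$ for $1\le m\le2n$. Put $s_0=o_1$, and let $w_1,\dots,w_{2n}$ be the list $v_1,\dots,v_n,y_1,\dots,y_n$. Let $\Gamma_0$ consist of $S(o_1,o_2,o_3)$ and all constraints

$$S(x_i,o_2,u_i),\qquad S(o_1,v_i,u_i),\qquad S(s_{m-1},w_m,t_m),\qquad S(s_m,o_2,t_m).$$

Every variable is used with only one sort. The constraints force $\hat v_i=\hat x_i$ and $\hat s_m=\hat s_{m-1}+\hat w_m$, and therefore

$$\hat s_{2n}=\sum_i\hat x_i+\sum_j\hat y_j.$$

Every choice of the values $\hat x_i$ and $\hat y_j$ extends to a solution of $\Gamma_0$.

Let $\varepsilon_{ij}$ be $S(x_i,y_j,o_3)$, and let $\beta$ be $S(s_{2n},o_2,o_3)$. Under $\Gamma_0$, these say $\hat x_i+\hat y_j=0$ and $\hat s_{2n}=0$. Let $\mathcal C_n$ consist of $\Gamma_0$, $\beta$ and all $\varepsilon_{ij}$. For $G\subseteq K_{n,n}$, put $\Gamma_G=\Gamma_0\cup\{\varepsilon_{ij}\mid ij\in G\}$.

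If $G$ is a perfect matching, then $\Gamma_G\vdash\beta$. If $G$ is an odd cut, let $\hat x_i$ be the colour of the left vertex $i$, and let $-\hat y_j$ be the colour of the right vertex $j$. This extends to a solution of $\Gamma_G$ in which $\hat s_{2n}$ is an odd integer. So $\Gamma_G\nvdash\beta$.

Let $\mathcal O_n$ consist of $A\sqsubseteq[\gamma]$ for all $\gamma\in\Gamma_0$, the axioms $E_{ij}\sqsubseteq[\varepsilon_{ij}]$, and $[\beta]\sqsubseteq B$. Write $C_G$ for the conjunction of $A$ and the $E_{ij}$ with $ij\in G$. Then $\mathcal O_n\models C_G\sqsubseteq B$ iff $\Gamma_G\vdash\beta$.

**From ontologies to circuits.** Let $\mathcal T$ be any $\mathcal{EL}_\bot$ ontology that agrees with $\mathcal O_n$ on the inclusions $C_G\sqsubseteq B$. By adding $O(n^2)$ tautologies, we may assume that $\top$, $A$, $B$ and all $E_{ij}$ belong to $\mathsf{sub}(\mathcal T)$. Put $s=|\mathsf{sub}(\mathcal T)|$.

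Let $Y_G$ be the closure of $\{\top,A\}\cup\{E_{ij}\mid ij\in G\}$ under (a) and (b) of Lemma 3. Its conjunction is equivalent to $C_G$ with respect to $\mathcal T$. If $B$ subsumes a member of $Y_G$, then $\mathcal T\models C_G\sqsubseteq B$. If not, all members of $Y_G$ are satisfiable, and Lemma 3 shows that $\mathcal T\not\models C_G\sqsubseteq B$.

The subsumptions between single members of $\mathsf{sub}(\mathcal T)$ do not depend on $G$ and can be hard-wired. The closure is reached after $s$ rounds, each computed by $O(s^2)$ monotone gates. So a monotone circuit of size $O(s^3)$ separates perfect matchings from odd cuts. This gives $s\ge2^{n^{1/3-o(1)}}$ and proves the first claim.

For the second claim, let $(\mathcal T,\tau)$ be an encoding of $\mathcal C_n$, renamed so that it shares no name with $\mathcal O_n$. Then $\mathcal T\cup\tau(\mathcal O_n)\models C_G\sqsubseteq B$ iff $\mathcal T\models\tau(\Gamma_G)\sqsubseteq\tau(\beta)$. For the nontrivial direction, take a countermodel to the latter inclusion. Interpret the names in $C_G$ as the singleton of the violating element, the other $E_{ij}$ as empty, and $B$ as $\tau(\beta)$. By Definition 1, the preceding argument thus applies to $\mathcal T\cup\tau(\mathcal O_n)$, whose size exceeds that of the encoding by only a polynomial in $n$. ∎
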